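# Iterated Density Ratio Optimization under Arbitrary Preferences: Collapse, Ulam's Ergodic Problem, and a Convergent Labeling Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ratio methods align a language model from pointwise labels, and they are statistically consistent without the Bradley-Terry assumption. Cyclic preferences are their main motivation. However, consistency concerns one round of training, whereas models are often retrained on comparisons of their own outputs. We analyze this loop for arbitrary preferences, with exact fitting in each round. First, the policy collapses. If comparisons are noisy and have no ties, then from almost every initial policy it is nearly deterministic in all but $O(\log T)$ of the first $T$ rounds. Second, the averages of the policies converge only if the policies themselves do. This holds for every preference and every initial policy, and it answers Ulam's ergodic question orbit by orbit for Volterra operators in all dimensions. Third, every round can beat its predecessor while all late policies lose to the initial one with probability arbitrarily close to one. Finally, we give a labeling rule based on four responses. With this rule and the same loss, the last iterate converges to a Nash policy for every preference.

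## 1 Introduction

Language models are often aligned in rounds. The current model generates responses, annotators compare them, and the model is retrained on the outcome. Much of the theory of this process assumes the Bradley-Terry model, in which one scalar reward explains all comparisons. Under that assumption, repeated training on preferred responses drives the reward to its maximum (Ferbach et al., 2024).

A population of annotators need not have such a reward, since its majority preference can be cyclic. This motivates direct density ratio optimization (DDRO; Higuchi and Suzuki, 2025), which estimates the distribution of preferred responses without a preference model. Relative density ratio optimization (RDRO; Takahashi et al., 2026) estimates the same distribution with bounded gradient coefficients. Both are statistically consistent when the reference policy is a fixed mixture of the preferred and non-preferred distributions.

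We ask what this consistency delivers when preferences really are cyclic. The starting point is that the mixture assumption is exact, for any preference, when comparisons of the model's own responses are split into winners and losers. Every consistent method then applies the same map to the policy. This map is a *Volterra quadratic stochastic operator*. Ulam (1960) conjectured that quadratic stochastic operators have convergent time averages, and Zakharevich (1978) found a Volterra counterexample with three types. To our knowledge, the time averages of general orbits have remained undetermined in higher dimensions.

We make four contributions:

- We prove that the total diversity of the first $T$ policies is $O(\log T)$, even if the preferences change between rounds. The order in $T$ is tight (Theorem 3.1 and Corollary 3.3).
- We prove that, for every Volterra operator and every initial point, the time averages converge if and only if the orbit converges (Theorem 3.2).
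- We show that improving in every round can leave the model permanently worse than its initial version (Theorem 3.4).
- We propose a labeling rule under which RDRO converges to a Nash policy for every preference, without regularization, memory, or step-size tuning (Theorem 4.1).

## 2 Preliminaries

### 2.1 Problem Setup

We fix a prompt and omit it from the notation. A policy $p$ is a probability vector on the responses $\{1,\dots,n\}$, and $p(S)=\sum_{i\in S}p_i$. The annotators prefer $i$ to $j$ with probability $(1+A_{ij})/2$. The *preference matrix* $A$ is any skew-symmetric matrix with entries in $[-1,1]$. For two policies,
$$\Pr(p\succ q)=\tfrac12\left(1+p^\top Aq\right).$$

A *Nash policy* is a policy $p^*$ with $Ap^*\le0$, so that no policy beats it. One exists by the minimax theorem, and it is the usual goal of alignment with general preferences (Munos et al., 2024). A *Condorcet winner* is a response $i$ with $A_{ij}>0$ for all $j\ne i$. We call $A$ *nondegenerate* if $0<|A_{ij}|<1$ for all $i\neq j$.

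We measure the diversity of a policy by
$$D_A(p)=\sum_{i,j}p_ip_jA_{ij}^2\in[0,1].$$
It vanishes exactly when all responses that $p$ produces are tied. With $b=\min_{i\ne j}|A_{ij}|$, we have
$$D_A(p)\ge b^2\Big(1-\sum_ip_i^2\Big)\ge b^2\Big(1-\max_ip_i\Big).\tag{1}$$
"Almost every" refers to Lebesgue measure on the simplex.

### 2.2 Relative Density Ratio Optimization

Let $p^+$ and $p^-$ be the preferred and non-preferred distributions. RDRO assumes that
$$p_{\rm ref}=\alpha p^++(1-\alpha)p^-\tag{2}$$
for a constant $\alpha$ shared by all prompts. With $r_\theta=p_\theta/p_{\rm ref}$, it minimizes
$$\mathbb E_{p^+}\big[(1+\alpha)\log(1+r_\theta)-\log r_\theta\big]+\mathbb E_{p^-}\big[(1-\alpha)\log(1+r_\theta)\big].\tag{3}$$
The minimizer is $p^+$ whenever the model class contains it (Takahashi et al., 2026).

Now draw two responses independently from $p=p_{\rm ref}$, and label the winner as preferred and the loser as non-preferred. Then
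$$p_i^\pm=p_i\big(1\pm(Ap)_i\big).$$
Hence Eq. (2) holds with $\alpha=1/2$ for every prompt and every $A$. If the fitted policy becomes the next reference, we obtain *iterated RDRO*:
$$p_{t+1}=W_A(p_t),\qquad W_A(p)_i=p_i\big(1+(Ap)_i\big).\tag{4}$$
DDRO, fine-tuning on winners, and every other consistent estimator of $p^+$ give the same recursion in the large-sample limit. We write $\bar p_T=\frac1T\sum_{t<T}p_t$.

Since $p_i\le1+(Ap)_i\le2$, a round preserves the support and at most doubles each probability. Unless $p_t$ is a fixed point, the round is also a strict improvement:
$$\Pr(p_{t+1}\succ p_t)=\tfrac12+\tfrac12\sum_ip_{t,i}(Ap_t)_i^2.\tag{5}$$

Two further cases have the form of Eq. (4). First, the partial update $(1-\gamma)p+\gamma W_A(p)$ equals $W_{\gamma A}(p)$. Second, consider any rule that labels $i$ as preferred with probability $f_{ij}$ when it is drawn together with $j$. If its acceptance rate $p^\top fp$ equals $\alpha$ for every $p$, then $f_{ij}+f_{ji}=2\alpha$. Its update is therefore Eq. (4) for the preference matrix $(f_{ij}/\alpha-1)$.

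## 3 Analysis of Iterated RDRO

### 3.1 Stability Analysis

One might expect conflicting preferences to keep the policy diverse, especially if the annotator pool changes over time. We show that they do not.

Let $\operatorname{logit}p=(\log(p_i/p_n))_{i<n}$. We allow a preference matrix $A_t$ and a perturbation $\xi_t\in\mathbb R^{n-1}$ in each round, both fixed in advance:
$$\operatorname{logit}p_{t+1}=\operatorname{logit}W_{A_t}(p_t)+\xi_t.$$

**Theorem 3.1.** *Suppose that all entries of all $A_t$ lie in $[-a,a]$, where $0<a<1$, and let $\Lambda=\log\frac{1+a}{1-a}$. Let $\operatorname{logit}p_0$ be uniform on any axis-parallel cube of side $\sigma$. Then, for every $T\ge1$,*
$$\mathbb E\exp\Big(\frac19\sum_{t<T}D_{A_t}(p_t)\Big)\le\Big(1+\frac{2\Lambda T}{\sigma}\Big)^{n-1}.\tag{6}$$
*If the columns of all $A_t$ lie in one subspace of dimension $d$, then the left-hand side is also at most*
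$$e\Big(3+\frac{8n\Lambda T}{\sigma}\Big)^{\binom{\ell+d}{d}}\tag{7}$$
*for any positive integer $\ell$ with $a^\ell\le(1-a)\sigma/(8nT)$. Moreover, for almost every $p_0$,*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t<T}D_{A_t}(p_t)\le9n.\tag{8}$$

*Proof sketch.* In logit coordinates, each round is injective and expands volume by a factor of at least $1+D_{A_t}(p_t)/8$. The logits move at bounded speed, so only polynomial volume is available after $T$ rounds. Appendix A gives the full proof. ∎

Language models have exponentially many responses, and Eq. (7) addresses this regime. For fixed $a$, $\sigma$, and rank $d$, Jensen's inequality bounds the expected total diversity by $O(\log^{d+1}(nT))$. This is polynomial in the response length.

### 3.2 Statistical Consistency Analysis

We return to Eq. (4) with a fixed $A$. In zero-sum games, oscillating iterates are usually repaired by averaging. The next theorem shows that averaging never creates convergence here. It allows ties, deterministic comparisons, and every initial policy.

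**Theorem 3.2.** *For every preference matrix $A$ and every $p_0$, the averages $\bar p_T$ converge if and only if the policies $p_T$ converge.*

*Proof sketch.* Suppose that $\bar p_T\to q$, and let $E_T=\mathrm{KL}(q\Vert p_T)$. Since probabilities at most double in a round, $E_T=o(T)$. Skew-symmetry makes $E_T$ nondecreasing up to a summable error. If $E_T$ does not tend to zero, then keeping the averages near $q$ forces $E_T$ to grow faster than every power of $T$. Appendix B gives the full proof. ∎

For bounded sequences, Abel summability and Cesàro summability of any positive order are equivalent (Hardy, 1949). Discounted averages with discount tending to one, and higher-order averages, therefore fail in the same cases.

The two theorems give a dichotomy for nondegenerate preferences, proved in Appendix C.

**Corollary 3.3.** *Let $A$ be nondegenerate and $b=\min_{i\ne j}|A_{ij}|$. If there is a Condorcet winner, then $p_t$ converges to it geometrically from every $p_0$ of full support. Otherwise, for almost every $p_0$:*

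1. *$\sum_{t<T}(1-\max_ip_{t,i})=\Theta(\log T)$.*
2. *Neither $p_T$ nor $\bar p_T$ converges.*
3. *$\liminf_{T\to\infty}\max_i\Pr(i\succ\bar p_T)\ge\frac12+\frac{b^3}{32}$. In particular, no limit point of $\bar p_T$ is a Nash policy.*

Without a Condorcet winner, the model thus concentrates on one response at a time and changes that response forever. Replacing $A$ by $\gamma A$ shows that no constant step size avoids this behavior.

### 3.3 Comparison with the Initial Policy

Eq. (5) suggests a weaker guarantee: perhaps infinitely many checkpoints are at least as good as the initial model. This also fails.

**Theorem 3.4.** *For every $\varepsilon\in(0,1/2]$, there are a nondegenerate $A$ and a policy $\pi^\circ$ such that, for almost every $p_0$,*
$$\Pr(p_{t+1}\succ p_t)>\tfrac12\ \text{ for all }t,\qquad\limsup_{t\to\infty}\Pr(p_t\succ\pi^\circ)\le\frac\varepsilon2.$$
*In particular, $\limsup_t\Pr(p_t\succ p_0)\le\varepsilon$ for almost every $p_0$ within total variation distance $\varepsilon/2$ of $\pi^\circ$.*

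*Proof sketch.* After collapse, the growth of a response depends on the average of the *logarithms* of its win probabilities against the successive leaders. Two overwhelming defeats can then outweigh many victories. We construct responses that each have such defeats, although their mixture beats every survivor. Appendix D gives the full proof. ∎

The opponent $\pi^\circ$ does not depend on $t$. Hence no selection or mixture of late checkpoints can repair the model.

## 4 Proposed Method

The failures above arise with exact fitting, so another consistent loss cannot remove them. We keep the loss in Eq. (3), with $\alpha=1/2$, and change how the labels are produced.

Draw $y,y_1,y_2,y_3$ independently from the current policy $p$. Make four independent comparisons, of the pairs
$$(y,y_1),\quad(y,y_2),\quad(y_1,y_2),\quad(y_1,y_3).$$
Let $C_1,\dots,C_4\in\{\pm1\}$ be their outcomes, where $+1$ means that the first response wins. Set $C_*=C_1$ if $C_3=1$, and $C_*=C_2$ otherwise. Thus $C_*$ compares $y$ with the winner of $y_1$ and $y_2$. Label $y$ as preferred with probability
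$$\frac12+\frac{C_*}{8}+\frac{C_1C_2+C_3C_4}{16}\in\Big[\frac14,\frac34\Big].$$
The learner receives only $y$ and this label.

Put
$$g=Ap,\qquad u=AW_A(p),\qquad v=\sum_ip_ig_i^2.$$
Given $y=i$, the variables $C_*$, $C_1C_2$, and $C_3C_4$ have means $u_i$, $g_i^2$, and $v$. Also,
$$p^\top u=-g^\top W_A(p)=-\sum_ip_ig_i(1+g_i)=-v.$$
The acceptance rate is therefore exactly $1/2$ for every prompt, so Eq. (2) still holds. A round of RDRO now gives
$$p_{t+1,i}=p_{t,i}\Big(1+\frac{u_{t,i}}4+\frac{g_{t,i}^2+v_t}{8}\Big).\tag{9}$$
The relative density ratio of this update lies in $[1/2,3/2]$.

**Theorem 4.1.** *For every preference matrix $A$ and every $p_0$ of full support, the policies in Eq. (9) converge to a Nash policy. Moreover, let $\bar q_T=\frac1T\sum_{t<T}W_A(p_t)$ be the average distribution of winners. Then, for every policy $\pi$,*
$$\Pr(\pi\succ\bar q_T)\le\frac12+\frac{2\,\mathrm{KL}(\pi\Vert p_0)}{T}.$$

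*Proof sketch.* Comparing against a winner lowers the acceptance rate by $v/8$. The product terms return exactly this amount, and they make the ratio in Eq. (9) at least $\exp(u_{t,i}/4)$. As a result, the KL divergence from every Nash policy is nonincreasing. Appendix E gives the full proof. ∎

The theorem does not require the Nash policy to be unique or to have full support.

## 5 Related Work

DDRO (Higuchi and Suzuki, 2025) and RDRO (Takahashi et al., 2026) study a single round, and our results do not contradict their guarantees. Ferbach et al. (2024) study repeated retraining on curated samples under a scalar reward, and prove that the reward variance vanishes. For pairwise curation, Theorem 3.1 shows that collapse needs no reward. Chen et al. (2026) show that Condorcet cycles can destabilize an iterated version of identity preference optimization, and they identify stable parameter regimes. We describe the global behavior of a different update for general preference matrices.

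Eq. (4) is also the discrete replicator equation of a zero-sum game. Its KL-type Lyapunov functions, attraction to the boundary, and invertibility are classical (Akin and Losert, 1984; Ganikhodzhaev, 1993). After Zakharevich (1978), divergent averages were established for three types (Ganikhodzhaev and Zanin, 2004) and for special families with more types (Ganikhodjaev et al., 2015). They are also a known feature of attracting heteroclinic cycles (Gaunersdorfer, 1992). The survey of Ganikhodzhaev et al. (2011) discusses the ergodicity problem for general Volterra operators. Theorem 3.2 reduces it to ordinary convergence, for each orbit and without identifying the attractor.

Volume expansion was used to study game dynamics by Hofbauer (1996) and by Cheung and Piliouras (2019, 2020). The latter also compare it with the bounded speed of the logits, to show that multiplicative weights repeatedly approaches extreme strategies. Theorem 3.1 borrows this idea. Its additional ingredient is a Jacobian bound that charges *all* diversity, including that between just two responses. This yields the tight logarithmic total. Dekel and Scotchmer (1992) showed that discrete replicator dynamics can conflict with domination by mixed strategies, and Fischer et al. (2011) showed that random knockout tournaments perform badly at infinitely many depths. In Theorem 3.4, the failure holds at all late times and from almost every initial policy.

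Other methods reach Nash policies through regularization (Munos et al., 2024) or extragradient steps (Zhou et al., 2025). The term $u$ in Eq. (9) follows the look-ahead idea of Korpelevich (1976). The closest precedent for our rule is Laslier and Laslier (2017), who show that an urn process on a tournament converges when it reinforces the winner of three draws, but not of two. Their step sizes vanish. Our rule uses one constant step for all preference matrices and keeps the mixture assumption exact.

## 6 Conclusion, Limitations, and Future Work

We showed that repeated, statistically consistent training on pairwise winners collapses the policy. For nondegenerate preferences without a Condorcet winner, it almost never converges, even on average. A labeling rule with four responses restores convergence without changing the RDRO loss.

Our analysis treats the large-sample limit with a model class that contains each target, and we report no experiments. Theorem 3.1 permits perturbations fixed in advance, but not errors that depend on the current policy. It also excludes deterministic comparisons, which Theorems 3.2 and 4.1 allow. We prove no rate for the last iterate in Theorem 4.1. Finally, we do not know whether three responses suffice for a single labeling rule that converges for every preference.

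## A Proof of Theorem 3.1

We first compute how one round changes volume.

**Lemma A.1.** *The map $W_A$ is injective on the open simplex. Its Jacobian determinant in logit coordinates is at least $1+D_A(p)/8$.*

*Proof.* Suppose that $W_A(p)=W_A(p')=w$. Then $w_i(1/p_i-1/p_i')=(A(p-p'))_i$. Multiplying by $p_i-p_i'$ and summing gives
$$-\sum_i\frac{w_i(p_i-p_i')^2}{p_ip_i'}=(p-p')^\top A(p-p')=0.$$
Since every $w_i$ is positive, $p=p'$.

Let $g=Ap$. The formula for $W_A$ defines a map on $\mathbb R^n$ that preserves the sum of the coordinates. Its Jacobian determinant on the simplex therefore equals the full determinant
$$\det\big(\operatorname{diag}(1+g)+\operatorname{diag}(p)A\big).$$
Lebesgue measure in logit coordinates is $dp_1\cdots dp_{n-1}/\prod_{i=1}^np_i$. Passing to these coordinates divides the determinant by $\prod_i(1+g_i)$. After a diagonal similarity, the result is
$$\det(I+Q),\qquad Q_{ij}=A_{ij}\sqrt{\frac{p_ip_j}{(1+g_i)(1+g_j)}}.$$
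The matrix $Q$ is skew-symmetric, so its nonzero eigenvalues form pairs $\pm\mathrm i s_k$. Using $1+g_i\le2$,
$$\det(I+Q)=\prod_k(1+s_k^2)\ge1+\sum_{i<j}Q_{ij}^2\ge1+\frac{D_A(p)}8.\qquad∎$$

We now prove the theorem. Let $\mathcal C$ be the initial cube, and let $\Phi$ map $\operatorname{logit}p_0$ to $\operatorname{logit}p_T$. Translations preserve volume, and $\log(1+D/8)\ge D/9$ for $D\in[0,1]$. Lemma A.1 and a change of variables give
$$\mathbb E\exp\Big(\frac19\sum_{t<T}D_{A_t}(p_t)\Big)\le\frac{\operatorname{vol}\Phi(\mathcal C)}{\operatorname{vol}\mathcal C}.$$
For $x\in\mathcal C$, put $h(x)=\Phi(x)-x-\sum_{t<T}\xi_t$. With $g_t=A_tp_t$,
$$h(x)_i=\sum_{t<T}\big(\log(1+g_{t,i})-\log(1+g_{t,n})\big).$$
Hence $\|h(x)\|_\infty\le\Lambda T$, and $\Phi(\mathcal C)$ lies in a cube of side $\sigma+2\Lambda T$. This proves Eq. (6).

For Eq. (7), replace each logarithm by its Taylor polynomial of degree $\ell$. This changes $h(x)$ by at most
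$$\frac{2Ta^{\ell+1}}{1-a}\le\rho:=\frac{\sigma}{4n}$$
in the supremum norm. The coordinatewise powers $g_t,\dots,g_t^\ell$ lie in the span of the products of at most $\ell$ basis vectors of the common column space. Thus $h(x)$ is within $\rho$ of a fixed subspace of dimension at most $k=\binom{\ell+d}d$.

The ball of radius $\Lambda T+\rho$ in this subspace can be covered by $(3+2\Lambda T/\rho)^k$ balls of radius $\rho$. Therefore $\Phi(\mathcal C)$ is covered by that many cubes of side $\sigma+4\rho=\sigma(1+1/n)$. Since $(1+1/n)^{n-1}\le e$, Eq. (7) follows.

Finally, Eq. (6) and Markov's inequality give
$$\Pr\Big(\sum_{t<T}D_{A_t}(p_t)>9n\log T\Big)=O(1/T).$$
Apply the Borel-Cantelli lemma along $T=2^j$, and use monotonicity of the sum between these times. Covering logit space by countably many cubes proves Eq. (8). ∎

## B Proof of Theorem 3.2

Convergence of $p_T$ implies convergence of $\bar p_T$, so we prove the converse. By deleting responses, we may assume that $p_0$ has full support. Let $g_t=Ap_t$ and
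$$K_i(T)=\sum_{t<T}\big(g_{t,i}-\log(1+g_{t,i})\big)\ge\frac14\sum_{t<T}g_{t,i}^2.\tag{10}$$
The inequality holds term by term because $-1<g_{t,i}\le1$. In particular, $K_i$ is nondecreasing. Eq. (4) gives
$$\log p_{T,i}=\log p_{0,i}+T(A\bar p_T)_i-K_i(T).\tag{11}$$

Assume that $\bar p_T\to q$. Put
$$S=\operatorname{supp}q,\qquad c=Aq,\qquad E_T=\mathrm{KL}(q\Vert p_T).$$
For fixed $0<\beta<\beta'$, the average of $p_t$ over $[\beta T,\beta'T)$ also tends to $q$. We need two lemmas.

**Lemma B.1.** *We have $E_T=o(T)$, and $K_i(T)=o(T)$ for $i\in S$. Moreover, there are numbers $\delta_s\to0$ such that, for all $t\ge s$,*
$$E_t-E_s\ge\sum_{k=s}^{t-1}\ \sum_{i:c_i>0}c_ip_{k,i}-\delta_s.\tag{12}$$
*Consequently, $E_T$ has a limit in $[0,\infty]$.*

*Proof.* Fix $i\in S$ and $\varepsilon>0$. For large $T$, some $t\in[T,(1+\varepsilon)T]$ has $p_{t,i}\ge q_i/2$. Since probabilities at most double in a round, $p_{T,i}\ge2^{-\varepsilon T}q_i/2$. Hence $\log p_{T,i}=o(T)$, and so $E_T=o(T)$.

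Eq. (11) now gives $c_i=\lim K_i(T)/T\ge0$ for $i\in S$. Since $q^\top c=q^\top Aq=0$, all these limits are zero.

Next,
$$E_{k+1}-E_k=-\sum_iq_i\log(1+g_{k,i})\ge-q^\top Ap_k=c^\top p_k.$$
If $c_i<0$, then $p_{k,i}$ decays exponentially by Eq. (11). Thus Eq. (12) holds with $\delta_s=\sum_{k\ge s}\sum_{i:c_i<0}p_{k,i}$. It implies $\liminf E_T\ge\limsup E_T$. ∎

**Lemma B.2.** *Let $\lambda=2^{n+1}$. If $\lim E_T>0$, then $E_{\lambda T}/E_T\to\infty$.*

*Proof.* Otherwise, there is $M\ge1$ such that $E_{\lambda T}\le ME_T$ along a sequence $T\to\infty$. All limits below are taken along this sequence. Since $E_T$ is bounded away from zero, an $o(1)$ term is also $o(E_T)$.

*Step 1: choose a window.* Pass to a subsequence on which $K_i(2^jT)/T$ converges in $[0,\infty]$ for every $i$ and every $j=0,\dots,n+1$. Let $Z_j$ be the set of $i$ for which this limit is zero. These $n+2$ sets decrease with $j$, so $Z_j=Z_{j+1}=:Z$ for some $j\le n$. Put $U=2^jT$.

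By Eq. (12), uniformly for $t\in[U,2U]$,
$$E_T-o(1)\le E_t\le ME_T+o(1).$$
Since $\sum_{i\in S}q_i|\log p_{t,i}|=E_t+O(1)$, this gives
$$\max_{i\in S}|\log p_{t,i}|=O(E_T)\qquad\text{for }t\in[U,2U].\tag{13}$$

*Step 2: choose a block with little mass outside $Z$.* Suppose that $i\notin Z$ and $c_i\le0$. On the window, Eq. (11) gives $\log p_{t,i}\le o(T)-K_i(U)$, and $K_i(U)$ is at least a positive multiple of $T$. The total mass of such responses over the window is therefore $o(1)$.

Choose $C\ge1$ with $Cc_i\ge1$ whenever $c_i>0$. Applying Eq. (12) to the responses with $c_i>0$, we obtain
$$\sum_{U\le t<2U}p_t(Z^c)\le CME_T+o(1).$$
Split the window into $\lceil2CM\rceil$ blocks whose lengths differ by at most one. One block $I$ satisfies
$$\sum_{t\in I}p_t(Z^c)\le\tfrac12E_T+o(1).\tag{14}$$
Let $s$ be its first round, and let $\tilde q$ be the average of $p_t$ over $I$. The number of blocks is fixed, so $\tilde q\to q$. We bound the following quantity in two ways:
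$$X=\frac1{|I|}\sum_{t\in I}\sum_{i\in S}p_{t,i}\log\frac{p_{t,i}}{p_{s,i}}.$$

*Step 3: lower bound.* Convexity of $x\log x$ and Eq. (13) give
$$X\ge\sum_{i\in S}\tilde q_i\log\frac{\tilde q_i}{p_{s,i}}=E_s+o(E_T)\ge(1-o(1))E_T.$$

*Step 4: upper bound.* Let $F$ be the set of policies at which the continuous nonnegative function
$$f(z)=z(S^c)+\sum_{i\in Z}(Az)_i^2$$
vanishes. The average of $f(p_t)$ over $I$ tends to zero. Indeed, $\tilde q(S^c)\to0$, and Eq. (10) applies with $K_i(2U)=o(T)$ for $i\in Z$.

By compactness, $F$ is nonempty, and the average distance from $p_t$ to a nearest point $z_t\in F$ tends to zero. By Eq. (13), replacing the weights $p_{t,i}$ in front of the logarithms by $z_{t,i}$ changes $X$ by $o(E_T)$.

For every $z\in F$ and $t\in I$,
$$\sum_{i\in S}z_i\log\frac{p_{t,i}}{p_{s,i}}\le\sum_{k=s}^{t-1}z^\top Ap_k=-\sum_{k=s}^{t-1}(Az)^\top p_k\le\sum_{k\in I}p_k(Z^c).$$
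The last step uses that $Az$ vanishes on $Z$ and has entries in $[-1,1]$. Eq. (14) now gives $X\le(\frac12+o(1))E_T$, which contradicts Step 3. ∎

Suppose that $\lim E_T>0$. Lemma B.2 gives $E_{\lambda T}\ge2\lambda E_T$ for all large $T$. Iterating this inequality contradicts $E_T=o(T)$. Hence $E_T\to0$, and Pinsker's inequality gives $p_T\to q$. ∎

## C Proof of Corollary 3.3

If $j$ is a Condorcet winner, then $(Ap)_j\ge b(1-p_j)$. Hence $p_{t,j}$ is nondecreasing, and
$$1-p_{t+1,j}\le(1-bp_{0,j})(1-p_{t,j}).$$

Now assume that there is no Condorcet winner. Every $j$ then has an opponent $i(j)$ with $A_{i(j),j}\ge b$, and
$$p_j\ge1-b/4\quad\Longrightarrow\quad(Ap)_{i(j)}\ge b/2.\tag{15}$$
Write $\mu_t=1-\max_ip_{t,i}$, and call a most likely response the *leader*.

*Part 1.* The upper bound follows from Eqs. (1) and (8). For the lower bound, let $a=\max_{i,j}|A_{ij}|$. Suppose that $\mu_t\le b/4$ throughout $[T,RT)$, where $R$ is an integer. The leader $j$ cannot change in this interval, because probabilities at most double. For $i=i(j)$, Eq. (15) gives
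$$0\ge\log p_{RT,i}\ge\log p_{0,i}+T\log(1-a)+(R-1)T\log(1+b/2).$$
This is false for a sufficiently large constant $R$ and all large $T$. Every such interval therefore contains a round with $\mu_t>b/4$, so $\sum_{t<T}\mu_t=\Omega(\log T)$.

*Part 2.* If $p_t$ converged, Part 1 would force its limit to be a single response $j$. By Eq. (15), $p_{t,i(j)}$ would then grow without bound. Thus $p_t$ diverges, and so does $\bar p_T$ by Theorem 3.2.

*Part 3.* Let $j$ be the leader in round $T$. If the leader in round $t$ is $l\ne j$, then $|g_{t,j}-A_{jl}|\le2\mu_t$, so $g_{t,j}^2\ge b^2-4\mu_t$. It follows that in every round
$$g_{t,j}^2\ge b^2(1-p_{t,j})-4\mu_t,$$
since the right-hand side is nonpositive when $j$ leads. Combining this with Eqs. (10) and (11), Part 1, and $p_{T,j}\ge1/n$ gives
$$(A\bar p_T)_j\ge\frac{b^2}4(1-\bar p_{T,j})-o(1).$$
If $1-\bar p_{T,j}\ge b/4$, this is at least $b^3/16-o(1)$. Otherwise, Eq. (15) applies to $\bar p_T$. In both cases, $\max_i(A\bar p_T)_i\ge b^3/16-o(1)$. ∎

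## D Proof of Theorem 3.4

Let $B_{ij}=\log(1+A_{ij})$.

**Lemma D.1.** *If $A$ is nondegenerate, then for almost every $p_0$ and every $i$,*
$$\log p_{T,i}=T(B\bar p_T)_i+O(\log T).$$
*In particular, $(B\bar p_T)_i\le o(1)$.*

*Proof.* The function $p\mapsto\log(1+(Ap)_i)-(Bp)_i$ is Lipschitz on the simplex and vanishes at every vertex. It is therefore $O(1-\max_jp_j)$. Sum over rounds and apply Eqs. (1) and (8). ∎

Take an integer $m\ge8/\varepsilon$. The responses are $s_1,\dots,s_m$, indexed modulo $m$, and $o_1,\dots,o_m$. For a number $\delta\in(0,1/4]$ chosen below, define the preferences as follows:

- $s_{i+1}$ beats $s_i$ with probability $3/4$. The other pairs among the $s_i$ are tied for now.
- Each of $s_k$, $s_{k+1}$, and $o_1,\dots,o_{k-1}$ beats $o_k$ with probability $1-\delta$.
- $o_k$ beats every other $s_i$ with probability $1-\varepsilon/4$.

Let $\beta=\log(2/\varepsilon)$ and $M=5m\beta$. Every entry of $B$ is at most $\log2$, and every entry in a row $s_i$ is at least $-\beta$. Choose $\delta$ so that $\log(2\delta)<-mM^m\beta$.

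We claim that, for each $k$,
$$B_{o_k,j}<h_j:=\sum_{l=1}^mM^lB_{s_{k+l},j}\qquad\text{for all }j\notin\{o_{k+1},\dots,o_m\}.\tag{16}$$
There are three cases.

- If $j=s_{k+l}$ with $2\le l\le m-1$, then $h_j=M^{l+1}\log\frac32-M^{l-1}\log2>1$.
- If $j=o_k$, then the term $l=m$ corresponds to $s_k$. Hence $h_j\ge M^m\log\frac32-mM^{m-1}\beta>1$.
- If $j\in\{s_k,s_{k+1},o_1,\dots,o_{k-1}\}$, then $B_{o_k,j}=\log(2\delta)<-mM^m\beta\le h_j$.

These finitely many strict inequalities survive a sufficiently small perturbation of the ties. We use such a perturbation to make $A$ nondegenerate, and let $\kappa>0$ be the smallest gap in Eq. (16).

Fix $p_0$ as in Lemma D.1. We show by downward induction on $k$ that $p_{T,o_k}\to0$. Averaging Eq. (16) against $\bar p_T$ gives
$$(B\bar p_T)_{o_k}\le\sum_{l=1}^mM^l(B\bar p_T)_{s_{k+l}}-\kappa+O\Big(\sum_{l>k}\bar p_{T,o_l}\Big)\le-\kappa+o(1).$$
The last step uses Lemma D.1 and the induction hypothesis. By Lemma D.1 again, $p_{T,o_k}$ decays exponentially.

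Let $\pi^\circ$ be uniform on $o_1,\dots,o_m$. Every $s_i$ satisfies
$$\Pr(s_i\succ\pi^\circ)\le\frac2m+\frac\varepsilon4\le\frac\varepsilon2.$$
Thus $\limsup_t\Pr(p_t\succ\pi^\circ)\le\varepsilon/2$. No $p_t$ is a fixed point, since $p_{t,o_1}$ is positive and tends to zero. Eq. (5) therefore gives strict improvement in every round. The last claim follows from
$$\Pr(p_t\succ p_0)\le\Pr(p_t\succ\pi^\circ)+\mathrm{TV}(p_0,\pi^\circ).\qquad∎$$

## E Proof of Theorem 4.1

In this section, $p_t$ follows Eq. (9), and $q_t=W_A(p_t)$, so that $u_t=Aq_t$.

**Lemma E.1.** *For every policy $\pi$,*
$$\mathrm{KL}(\pi\Vert p_t)-\mathrm{KL}(\pi\Vert p_{t+1})\ge\frac14\pi^\top Aq_t+\frac{v_t}{30}.$$

*Proof.* Omit $t$, and let $r_i=1+u_i/4+(g_i^2+v)/8\le3/2$. By the Cauchy-Schwarz inequality,
$$|u_i-g_i|=\Big|\sum_jA_{ij}p_jg_j\Big|\le\sqrt v.$$
Hence $u_i^2\le2(g_i^2+v)$. Since $e^x\le1+x+\frac35x^2$ for $|x|\le1/4$,
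$$r_i-e^{u_i/4}\ge\Big(\frac18-\frac3{40}\Big)(g_i^2+v)\ge\frac v{20}.$$
Using $\log x\ge1-1/x$, we obtain
$$\log r_i-\frac{u_i}4\ge\frac{r_i-e^{u_i/4}}{r_i}\ge\frac v{30}.$$
Averaging over $i\sim\pi$ proves the lemma. ∎

Summing over $t<T$ gives $\pi^\top A\bar q_T\le4\,\mathrm{KL}(\pi\Vert p_0)/T$, which is the stated rate.

For convergence, we use Tucker's (1956) theorem: for every real skew-symmetric $A$, there is $x\ge0$ with $Ax\le0$ and $x-Ax>0$ in every coordinate. Normalizing $x$ gives a Nash policy $p^*$ with $(Ap^*)_i<0$ outside its support $S$. Hence there is $\kappa>0$ such that
$$p^{*\top}Aq\ge\kappa\,q(S^c)\qquad\text{for every policy }q.$$
Lemma E.1 with $\pi=p^*$ now gives
$$\sum_tv_t<\infty,\qquad\sum_tq_t(S^c)<\infty.$$
It also shows that $\mathrm{KL}(p^*\Vert p_t)$ is bounded, so $p_{t,i}$ stays bounded away from zero for $i\in S$.

Let $z$ be a limit point of $p_t$. Since $v_t\to0$, we have $z_i(Az)_i=0$ for every $i$, and so $W_A(z)=z$. It follows that $z$ has support exactly $S$, and that $Az$ vanishes on $S$. Therefore $z^\top Aq_t\ge-q_t(S^c)$. Lemma E.1 with $\pi=z$ gives
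$$\mathrm{KL}(z\Vert p_{t+1})\le\mathrm{KL}(z\Vert p_t)+\tfrac14q_t(S^c).$$
The last terms are summable, and $\mathrm{KL}(z\Vert p_t)$ tends to zero along a subsequence. It therefore tends to zero, which proves $p_t\to z$.

Finally, suppose that $(Az)_i>0$ for some $i$. Then $u_{t,i}\to(Az)_i$, and Eq. (9) makes $p_{t,i}$ grow without bound. Hence $Az\le0$, and $z$ is a Nash policy. ∎
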